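# Optimal Rates for Screening by Maxima of Marginal Empirical Likelihood Ratios in Ultrahigh Dimensional Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Marginal empirical likelihood screening for additive models avoids a high dimensional likelihood by scoring each covariate with the largest of $M$ scalar ratios. We determine how far this device can go when the moment functions and thresholds are arbitrary, provided that they are not fitted to the covariate being scored. Let the marginal regression functions have Hölder smoothness $d>1/2$, let $M\geqslant n^{\epsilon}$, and let $2\ln n\leqslant\ln p\leqslant n^{1-\epsilon}$. We show that the weakest $L_1$ signal permitting sure screening down to $n$ variables has order

$$\Big(\frac{\ln p}{n\ln M}\Big)^{d/(2d+1)}+\Big(\frac{\sqrt{\ln p}}{n}\Big)^{2d/(4d+1)}+\Big(\frac{\ln p}{n}\Big)^{1/2}.$$

The lower bound holds already for independent uniform covariates and one active variable, and it extends to iterative screening with permutation thresholds. Random step functions attain the rate when the covariate densities are bounded above and below, the response has sub-Weibull tails, and at most $n$ variables are active while the others have no marginal effect. The errors may be heteroscedastic. In particular, the unrestricted minimax rate is reached only when $\ln M$ is at least a power of $n$.

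**Keywords:** marginal empirical likelihood; sure screening; additive model; maximum-type statistic; lower bound

**2020 Mathematics Subject Classification:** Primary 62G10; Secondary 62G08, 62C20

## §1. Introduction

Many modern studies record a number $p$ of covariates that is far larger than the sample size $n$, and their analysis begins with a screening step. A screening rule should keep every active variable, and it should discard most of the others. The first requirement alone is met by keeping everything, so the quantity of interest is the largest reduction of dimension compatible with it.

Fan and Lv [1] introduced sure screening for linear models, and Fan et al. [2] treated additive models through marginal spline regression. Chang et al. [3] ranked variables by the empirical likelihood ratio [4] at zero, which studentizes itself. A nonparametric marginal effect calls for many moment conditions, and empirical likelihood handles many conditions poorly. Chang et al. [5] therefore took the maximum of scalar kernel-weighted ratios. For bounded responses and signals of sup norm $\rho$, they proved selection consistency when $\ln p=o(n\rho^{2+2/d})$, where $d$ is their smoothness index. Zhang et al. [6] took the maximum over the elements of a B-spline basis, measured the signal in $L_1$, and proposed an iterative version with permutation thresholds. Their theorems concern inclusion of the active set and do not bound the size of the selected set.

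In this paper we ask how much the method of [6] can gain from other moment functions, more of them, other thresholds, or iteration. For an $L_1$ signal $\rho$, the answer is governed by

$$\Lambda(D)=\min\{n\rho^{2+1/d}D,\ n^2\rho^{4+1/d},\ n\rho^2\}.\tag{1}$$

Suppose that $n^{-1/2}\leqslant\rho\leqslant n^{-\epsilon}$, $M\geqslant n^\epsilon$ and $\Lambda=\Lambda(\ln M)\geqslant C\ln n$. Under the conditions of Section 2, a maximum of $M$ scalar ratios can keep the active variables while dividing the number of marginally null variables by $e^{c\Lambda}$. No such maximum can always divide it by $e^{C\Lambda}$. Thus enlarging the family of moment functions has the effect of multiplying the sample size by $\ln M$, until the limit for unrestricted procedures is met.

The last two terms of (1) are that limit. They are familiar from Gaussian white noise models; see Ingster [7] and, for additive models, [8–10]. Our contribution is the first term, as a lower bound for the whole class of rules, together with a rule attaining all three terms.

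The closest earlier results concern a Gaussian vector in $\mathbb R^N$. Kock and Preinerstorfer [11] showed that the coordinatewise maximum detects a common shift exactly when the shift is of larger order than $(\ln N)^{-1/2}$. Building on Nazarov [12], De et al. [13] proved that an intersection of $M$ halfspaces has total convex influence $O(\ln M)$. They also proved that $2^{\Theta(\sqrt N)}$ halfspaces are necessary and sufficient to approximate the ball of Gaussian volume one half to small constant accuracy. These results suggest the factor $\ln M$, and our random moment functions follow the random polytopes of [12, 13].

Screening needs more than this. The comparison must be multiplicative and remain valid at probabilities near $1/p$. It must also cover empirical likelihood ratios with arbitrary moment functions, for which no Gaussian approximation is available. We obtain it from a resampling inequality on the discrete cube (Lemma 7). For other inequalities about halfspaces on the cube, see [14, 15]. Our separation of large and small weights follows Montgomery-Smith [16]. Our bound on false selections treats the dual empirical likelihood as a product with mean one, as in [17, 18].

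Section 2 defines the class of rules and states the main results. Section 3 treats iterative screening, and Section 4 works out examples. All proofs are in Section 5.

## §2. Maxima of Marginal Empirical Likelihood Ratios in the Additive Model

### 2.1 Models and Notation

We observe $n$ independent copies $(\boldsymbol x_i,Y_i)$ of $(\boldsymbol x,Y)$, where $\boldsymbol x=(X_1,\ldots,X_p)\in[0,1]^p$ and

$$Y=\sum_{j=1}^p m_j(X_j)+\varepsilon,\qquad \mathsf E(\varepsilon\mid\boldsymbol x)=0,\qquad \mathsf E\,m_j(X_j)=0.$$

The active set is $\mathscr M_*=\{j:\mathsf E\,m_j(X_j)^2>0\}$, and $s=|\mathscr M_*|$. Write $f_j(x)=\mathsf E(Y\mid X_j=x)$, and let $\mathscr N=\{j:f_j=0\}$ be the set of marginally null variables. We call $(X_{1j},\ldots,X_{nj})$ the $j$th column.

The signal level is $\rho$, and we put $\eta=n\rho^{2+1/d}$. The Euclidean norm is $\|\cdot\|$. Positive constants $c,C$ may change from line to line and never depend on $n,p,M$ or $\rho$.

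### 2.2 Screening Methodology

For $v_1,\ldots,v_n\in\mathbb R^\nu$ and $\Theta\subset\mathbb R^\nu$, define

$$\ell_\Theta(v_1,\ldots,v_n)=2\sup\Big\{\sum_{i=1}^n\ln(1+\lambda^{\mathsf T}v_i):\ \lambda\in\Theta,\ 1+\lambda^{\mathsf T}v_i>0\text{ for all }i\Big\},$$

with $\sup\varnothing=-\infty$. For $\Theta=\mathbb R^\nu$ this is the dual form of the empirical likelihood ratio for mean zero [4], and we write it as $\ell$.

**Definition.** A screening rule $\widehat{\mathscr M}$ is an *$(M,\nu)$-rule* if the following holds for every $j$. Fix the responses, the columns other than the $j$th, and any auxiliary randomness independent of the data. Then there are functions $G_{mi}:[0,1]\to\mathbb R^\nu$, sets $\Theta_m\subset\mathbb R^\nu$ and thresholds $\gamma_m\in[-\infty,\infty]$ such that

$$j\in\widehat{\mathscr M}\iff \ell_{\Theta_m}\big(G_{m1}(X_{1j}),\ldots,G_{mn}(X_{nj})\big)\geqslant\gamma_m\ \text{ for some }m\leqslant M.$$

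Any of these inequalities may be replaced by a strict one.

The rule of [6] is the case $\nu=1$, $G_{mi}(x)=B_m(x)Y_i$, with B-splines $B_m$ on fixed knots. The kernel rule of [5] on a fixed grid is another example. Keeping the $q$ highest scores is also allowed, because a column is then kept exactly when it beats the $q$th highest score among the others. The responses may be centred, ranked or sliced. Taking $\Theta_m=\{1\}$ and $G_{mi}=e^{h_{mi}}-1$ gives every maximum of $M$ sums $\sum_i h_{mi}(X_{ij})$.

Our upper bound uses the following rule. Divide $[0,1]$ into $N$ equal cells $I_1,\ldots,I_N$, with $N\asymp\rho^{-1/d}$ as specified in Lemma 8. For small constants $c_0,c_1\in(0,1]$ and the constant $\epsilon$ of (4) below, put

$$t^2=c_0\min\{\ln M,\ \eta N,\ N\},\qquad M'=\lceil t\,e^{t^2/2}n^{\epsilon/4}\rceil,\qquad \gamma=t^2(1+c_1\eta).\tag{2}$$

Let $g_1,\ldots,g_{M'}$ be step functions whose values on the cells are independent $\mathrm N(0,1)$ variables, drawn independently of the data. Select

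$$\widehat{\mathscr M}_\gamma=\Big\{j:\ \max_{m\leqslant M'}\ell\big(g_m(X_{1j})Y_1,\ldots,g_m(X_{nj})Y_n\big)\geqslant\gamma\Big\}.\tag{3}$$

The part $t^2$ of the threshold pays for the number of moment functions. The excess $c_1\eta t^2$ produces the reduction of dimension.

### 2.3 Main Results

We use the following conditions.

**A1** Each $f_j$ has $r$ derivatives and $|f_j^{(r)}(x)-f_j^{(r)}(x')|\leqslant K|x-x'|^\alpha$, where $\alpha\in(0,1]$ and $d=r+\alpha>1/2$.

**A2** $\mathsf EY^2=1$, and $\mathsf E|f_j(X_j)|\geqslant\rho$ for every $j\in\mathscr M_*$.

**A3** Each $X_j$ has a density with values in $[1/K_0,K_0]$, where $K_0\geqslant1$.

**A4** $\mathsf P\{|Y|>z\}\leqslant T_1\exp(-T_2z^\iota)$ for all $z>0$, where $T_1,T_2,\iota>0$.

Conditions A1, A2 and A4 correspond to the smoothness, signal and tail conditions of [6]. The density condition A3 is as in [2, 5]. In Theorems 1 and 2 we fix $\epsilon\in(0,1/2)$ and assume

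$$n^{-1/2}\leqslant\rho\leqslant n^{-\epsilon}.\tag{4}$$

Fix any symmetric law $F$ with variance one, for example $\mathrm N(0,1)$. Let $\mathsf P_0$ be the model in which $Y\sim F$ and the covariates are uniform, all being independent. Write $\mathsf E_0$ for its expectation.

**Theorem 1** There is a constant $C$, depending only on $F$ and the constants in A1, such that the following holds for all large $n$, all $p,M\geqslant1$ and all $1\leqslant\nu\leqslant n$. For every $(M,\nu)$-rule there is an additive model satisfying A1–A3, with independent uniform covariates, $Y\sim F$ and $s=1$, in which

$$\mathsf P\{\mathscr M_*\subset\widehat{\mathscr M}\}\leqslant\frac1n+e^{C\{1+\Lambda(D)\}}\Big(\frac{\mathsf E_0|\widehat{\mathscr M}|}{p}\Big)^{1/2},\qquad D=\ln M+\nu\ln n.$$

With $D=\infty$, the same statement holds for every screening rule.

**Theorem 2** Assume A1–A4 and $M\geqslant n^\epsilon$. There are constants $c_0,c_1,c,C$, depending only on $\epsilon$ and the constants in A1–A4, such that the following holds for all large $n$. If $\Lambda=\Lambda(\ln M)\geqslant C\ln n$, then (3) is an $(M,1)$-rule and

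$$\mathsf P\big\{\mathscr M_*\subset\widehat{\mathscr M}_\gamma,\ |\widehat{\mathscr M}_\gamma\cap\mathscr N|\leqslant pe^{-c\Lambda}\big\}\geqslant1-(s+1)\big(e^{-c\Lambda}+e^{-n^c}\big).$$

Theorem 2 allows any dependence among the covariates, and it needs no upper or lower bound on the conditional variance.

To combine the theorems, let $\mathscr P(\rho)$ be the class of models satisfying A1–A4 with $s\leqslant n$ and $f_j=0$ for $j\notin\mathscr M_*$. We assume that some law with second moment one satisfies A4, and take its symmetrization as $F$.

**Corollary 3** Fix $\nu\geqslant1$ and $\epsilon_0\in(0,1)$. Suppose that $M\geqslant n^{\epsilon_0}$ and $2\ln n\leqslant\ln p\leqslant n^{1-\epsilon_0}$, and put

$$\rho_*=\Big(\frac{\ln p}{n\ln M}\Big)^{d/(2d+1)}+\Big(\frac{\sqrt{\ln p}}{n}\Big)^{2d/(4d+1)}+\Big(\frac{\ln p}{n}\Big)^{1/2}.\tag{5}$$

There are constants $c,C$ with the following properties as $n\to\infty$.

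(i) If $\rho\leqslant c\rho_*$, every $(M,\nu)$-rule returning at most $n$ variables satisfies $\inf_{\mathscr P(\rho)}\mathsf P\{\mathscr M_*\subset\widehat{\mathscr M}\}\to0$.

(ii) If $\rho\geqslant C\rho_*$, rule (3), tuned to the level $C\rho_*$, satisfies $\inf_{\mathscr P(\rho)}\mathsf P\{\widehat{\mathscr M}_\gamma=\mathscr M_*\}\to1$. In particular, keeping its $n$ highest scores is an $(M,1)$-rule with the sure screening property.

The first term of (5) is a cost of taking a maximum. It is not a computational barrier, since sums of squares and moment functions fitted to the column being scored need not be $(M,\nu)$-rules with small $M$. We do not claim that Theorem 1 is sharp for growing $\nu$. The tuning (2) uses $\rho$, $d$ and the constants in A1–A4.

## §3. Iterative Screening with Permutation Thresholds

The following scheme contains the conditional permutation algorithm of [6, Section 3]. Fix functions $g_1,\ldots,g_M$ and integers $q,T\geqslant1$, and start with $\mathscr A=\varnothing$.

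**Step 1:** Compute residuals $Y_i^*$ in any way from the responses and the columns in $\mathscr A$.

**Step 2:** For $j\notin\mathscr A$, let $\ell_j^*$ be the largest of the $M$ ratios based on $g_m(X_{ij})Y_i^*$. Let $\ell_j^Q$ be the same score after a random permutation of the residuals. Choose $q'\leqslant q$ and one of two options, both fixed in advance for this round. Either recruit the $q'$ columns with largest $\ell_j^*$, or recruit all columns whose $\ell_j^*$ reaches the $q'$th largest permuted score.

**Step 3:** Replace $\mathscr A$ by a subset of the columns recruited so far, chosen from those columns and the responses.

**Step 4:** Using the same information, either stop or return to Step 1. At most $T$ rounds are run.

Ties in rankings are broken by index, and a missing order statistic is $-\infty$. Let $\mathscr R$ be the set of all columns ever recruited, which contains the final model.

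**Proposition 4** Under (4) and for large $n$, every such scheme has a model as in Theorem 1 in which

$$\mathsf P\{\mathscr M_*\subset\mathscr R\}\leqslant\frac1n+e^{C\{1+\Lambda(D)\}}\Big(\frac{\mathsf E_0|\mathscr R|+Tq}{p}\Big)^{1/2},\qquad D=\ln(2TMn).$$

Iteration can reveal a variable hidden by correlation. However, polynomially many rounds do not improve the order of (5) if $\mathsf E_0|\mathscr R|+Tq\leqslant\sqrt p$.

## §4. Examples

The examples are consequences of the results above, for the class $\mathscr P(\rho)$ and $p\geqslant n^2$.

**Example 5** In [6] the signal is of order $N^{1/2}n^{-\kappa}$ with $N\asymp n^{2\kappa/(2d+1)}$, and $\kappa<d/(2d+1)$ is assumed. In our notation $\rho\asymp N^{-d}$ and $\eta\asymp n^{1-2\kappa}$.

Let $0<\kappa<1/2$, and let $M$ lie between two positive powers of $n$. The largest $\ln p$ for which an $(M,1)$-rule can screen surely down to $n$ variables has exact order

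$$n^{1-2\kappa}\ln n.$$

The $N$ B-splines cannot exceed this order, and at most $N$ random step functions attain it.

Now let $1/2<\kappa<(2d+1)/(4d+1)$. If $\ln M+\nu=n^{o(1)}$, then $\Lambda(D)\to0$, so sure screening forces $\mathsf E_0|\widehat{\mathscr M}|\geqslant cp$. With $M$ unrestricted, rule (3) recovers $\mathscr M_*$ for $\ln p$ up to $cNn^{2-4\kappa}$, a positive power of $n$. Hence $\kappa=1/2$ is the boundary for maxima of polynomially many ratios, and it lies strictly inside the region where screening is possible.

**Example 6** In the range of Corollary 3, the first term of (5) is at most of the order of the other two exactly when

$$\ln M\gtrsim\min\Big\{\big(n(\ln p)^{2d}\big)^{1/(4d+1)},\ (n/\ln p)^{1/(2d)}\Big\}.$$

For $d=2$ and $p=n^2$, polynomially many ratios give the rate $n^{-2/5}$. The unrestricted rate is $n^{-4/9}(\ln n)^{2/9}$, and reaching it requires $\ln M$ of order at least $n^{1/9}(\ln n)^{4/9}$.

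## §5. Proofs

We begin with a comparison on the cube. Let $n\geqslant3$, let $J_1,\ldots,J_N$ partition $\{1,\ldots,n\}$, with empty blocks allowed, and let $k(i)$ be the block containing $i$. Suppose that

$$|\delta_i|\leqslant h\leqslant\tfrac12,\qquad \sum_{i\in J_k}\delta_i^2\leqslant\zeta\quad(k\leqslant N).$$

Let $\xi$ be uniform on $\{\pm1\}^N$. Given $\xi$, let $\omega_1,\ldots,\omega_n$ be independent signs with means $\xi_{k(i)}\delta_i$. Denote the law of $\omega$ by $Q_1$, and the uniform law on $\{\pm1\}^n$ by $Q_0$.

**Lemma 7** (a) Let $v_{mi}(\pm1)\in\mathbb R^\nu$ with $\nu\leqslant n$, and put $\ell_m(\omega)=\ell_{\Theta_m}(v_{m1}(\omega_1),\ldots,v_{mn}(\omega_n))$. Let $R$ be a union over $m\leqslant M$ of sets $\{\ell_m\geqslant\gamma_m\}$ or $\{\ell_m>\gamma_m\}$. Then, with $D=\ln M+\nu\ln n$ and an absolute constant $C$,

$$Q_1(R)\leqslant\frac1{2n}+e^{C\{1+(\zeta+h)D\}}Q_0(R).$$

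(b) Every set $R$ satisfies $Q_1(R)^2\leqslant e^{N\min(\zeta,\zeta^2)}Q_0(R)$.

**Proof** Part (b) is the second moment argument of [7]. With $\xi'$ an independent copy of $\xi$,

$$\int\Big(\frac{dQ_1}{dQ_0}\Big)^2dQ_0=\mathsf E\prod_i\big(1+\xi_{k(i)}\xi'_{k(i)}\delta_i^2\big)\leqslant(\cosh\zeta)^N,$$

and the Cauchy–Schwarz inequality applies.

For (a), we turn a sample from $Q_1$ into a sample from $Q_0$ by flipping coordinates. We then show that, for most starting points, any prescribed $\ell_m$ has a sufficiently large chance of not decreasing. Put

$$\tau=\min\{1,\ \zeta+2h+1/D\},\qquad W=A(1+\zeta)D,$$

where $A$ is a large absolute constant. Then

$$A\leqslant\tau W\leqslant2A\{1+(\zeta+2h)D\}.\tag{6}$$

*Step 1: the flips.* Given $\omega$, the posterior of $\xi$ has independent coordinates with means

$$t_k=\tanh L_k,\qquad L_k=\sum_{i\in J_k}\omega_i\operatorname{artanh}\delta_i.$$

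Draw $\xi$ from this posterior. Then obtain $\omega'$ by flipping the coordinates of $\omega$ independently with probabilities

$$q_i=\tfrac12\{\tau+(1-\tau)\xi_{k(i)}\delta_i\omega_i\}.$$

Either $\tau=1$ or $h\leqslant\tau/2$, so $\tau/4\leqslant q_i\leqslant\min\{3\tau/4,1/2\}$. Moreover,

$$\mathsf E(\omega_i'\mid\omega,\xi)=(1-\tau)(\omega_i-\xi_{k(i)}\delta_i).$$

If $\omega\sim Q_1$, the $\omega_i'$ are therefore independent and centred given $\xi$. Hence $\omega'\sim Q_0$.

*Step 2: a family of clipped weights.* For $m\leqslant M$ and $\lambda\in\mathbb R^\nu$, put $y_i^\pm=1+\lambda^{\mathsf T}v_{mi}(\pm1)$. Consider those $\lambda$ for which $\max(y_i^+,y_i^-)>0$ for every $i$. With $\ln y=-\infty$ for $y\leqslant0$, and for $\theta>0$, define

$$a_i=\tfrac12(\ln y_i^+-\ln y_i^-)\in[-\infty,\infty],\qquad b_i=\max\{-1,\min\{1,a_i/\theta\}\}.\tag{7}$$

Let $\mathscr B$ be the set of all vectors $b$ obtained as $m,\lambda,\theta$ vary.

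Put $w=e^{2\theta/n}$. When both $y_i^\pm$ are positive, $w^ny_i^+-w^ly_i^-$ has the sign of $a_i/\theta-(l-n)/n$. For fixed $m$, the signs of

$$y_i^+,\qquad y_i^-,\qquad w^ny_i^+-w^ly_i^-\qquad(i\leqslant n,\ 0\leqslant l\leqslant2n)$$

therefore determine every $b_i$ to within $1/n$. These are $n(2n+3)$ polynomials of degree at most $2n+1$ in the $\nu+1$ variables $(\lambda,w)$.

We use Warren's theorem in the form of [19, Corollary 2.1]: $P$ polynomials of degree at most $\Delta$ in $v\leqslant P$ real variables have at most $(8e\Delta P/v)^v$ sign patterns in $\{-,0,+\}^P$. It follows that $\mathscr B$ is covered by at most $e^{CD}$ classes, each of $\ell_1$ diameter at most one.

*Step 3: typical points.* For $b\in\mathbb R^n$, put

$$\beta_k=\sum_{i\in J_k}b_i\delta_i,\qquad Z_b(\omega)=\langle b,\omega\rangle+\frac{1-\tau}{\tau}\sum_k\beta_kt_k.$$

The Cauchy–Schwarz inequality and the bound on $h$ give

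$$\sum_k\beta_k^2\leqslant\zeta\|b\|^2,\qquad |Z_b(\omega)-\langle b,\omega\rangle|\leqslant\tfrac12\|b\|_1.\tag{8}$$

Say that $Z$ has variance proxy $v$ if $\mathsf Ee^{uZ}\leqslant e^{vu^2/2}$ for all real $u$. Apply Hoeffding's lemma first given $\xi$ and then to $\xi$. This shows that $\langle b,\omega\rangle$ has proxy $(1+\zeta)\|b\|^2$ under $Q_1$.

The second term of $Z_b$ vanishes unless $\tau<1$, and then $\zeta\leqslant\tau<1$. Since $|\operatorname{artanh}\delta_i|\leqslant2|\delta_i|$, each $L_k$ then has proxy $8\zeta$. The $t_k$ are independent and symmetric, with $|t_k|\leqslant|L_k|$. Thus $\mathsf Ee^{ut_k}=\mathsf E\cosh(ut_k)\leqslant\mathsf E\cosh(uL_k)$, and $t_k$ has the same proxy. By (8), the second term has proxy $8\|b\|^2$.

Consequently $Z_b$ has proxy $18(1+\zeta)\|b\|^2$, and

$$Q_1\{Z_b>\|b\|^2/8\}\leqslant e^{-AD/2304}\qquad\text{if }\|b\|^2\geqslant W.$$

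Choose a representative with $\|b\|^2\geqslant W$ from each class of Step 2 that contains one. Within a class, $Z_b$ varies by at most $3/2$ and $\|b\|^2$ by at most $2$. For large $A$, a union bound shows that with $Q_1$-probability at least $1-1/(2n)$,

$$Z_b(\omega)\leqslant\|b\|^2/4\qquad\text{for all }b\in\mathscr B\text{ with }\|b\|^2\geqslant W.\tag{9}$$

Call $\omega$ typical if (9) holds.

*Step 4: preserving one objective.* Fix a typical $\omega$, an index $m$, and a $\lambda$ that is feasible at $\omega$. We claim that the flips of Step 1 do not decrease $\sum_i\ln\{1+\lambda^{\mathsf T}v_{mi}(\omega_i)\}$ with probability at least

$$\pi=\tfrac14e^{-3\tau W/2}.$$

Flipping coordinate $i$ changes this sum by $-2a_i\omega_i$. If at most $W$ of the $a_i$ are nonzero, it suffices to flip none of those coordinates. This has probability at least $e^{-3\tau W/2}$, because $1-q_i\geqslant e^{-2q_i}$.

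Suppose instead that more than $W$ of the $a_i$ are nonzero. By feasibility, each infinite $a_i$ has the sign of $\omega_i$. As $\theta\to\infty$, the vector (7) tends to a vector $b^\infty$ equal to $\omega$ on those coordinates and to zero elsewhere. By (8), $Z_{b^\infty}\geqslant\|b^\infty\|^2/2$. If at least $W$ of the $a_i$ were infinite, this would contradict (9) in the limit. So $\|b\|^2$ exceeds $W$ for small $\theta$ and is below $W$ for large $\theta$. By continuity, we may choose $\theta$ with $\|b\|^2=W$.

Keep the posterior law of $\xi$, but change the flip probabilities to

$$\tilde q_i=q_i(1-b_i\omega_i)\in[0,1].$$

Write $\tilde{\mathsf P}$ for the new law and $\chi_i$ for the flip indicators, and put $U=-2\sum_ib_i\omega_i\chi_i$. Coordinates with $b_i\omega_i=1$ are never flipped under $\tilde{\mathsf P}$. All other coordinates satisfy $-a_i\omega_i\geqslant-\theta b_i\omega_i$. Hence the objective changes by at least $\theta U$, almost surely under $\tilde{\mathsf P}$.

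By (9),

$$\begin{aligned}\tilde{\mathsf E}(U\mid\xi)&=2\sum_iq_ib_i^2-\tau\langle b,\omega\rangle-(1-\tau)\sum_k\beta_k\xi_k\\&\geqslant\frac{\tau W}{4}-(1-\tau)\sum_k\beta_k(\xi_k-t_k).\end{aligned}$$

The last random term is centred, with variance at most $(1-\tau)^2\zeta W\leqslant\tau W$. The variable $U-\tilde{\mathsf E}(U\mid\xi)$ is uncorrelated with it and has variance at most $6\tau W$, because $\tilde q_i\leqslant3\tau/2$. Chebyshev's inequality and (6) give

$$\tilde{\mathsf P}\{U<0\}\leqslant\frac{112}{\tau W}\leqslant\frac12.$$

Under the original flips, the likelihood ratio of $\tilde{\mathsf P}$ has second moment

$$\mathsf E\prod_i\Big(1+\frac{q_ib_i^2}{1-q_i}\Big)\leqslant e^{3\tau W/2}.$$

The claim now follows from the Cauchy–Schwarz inequality.

*Step 5: conclusion.* Let $\lambda$ run through a maximizing sequence in $\Theta_m$. Step 4 gives

$$\mathsf P\{\ell_m(\omega')\geqslant\ell_m(\omega)\mid\omega\}\geqslant\pi$$

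for every typical $\omega$ and every $m$. This includes the case $\ell_m(\omega)=+\infty$, and the case $-\infty$ is trivial. For a typical $\omega\in R$, choose an $m$ witnessing its membership. Then $\omega'\in R$ with conditional probability at least $\pi$. By Step 1,

$$Q_0(R)\geqslant\pi\{Q_1(R)-1/(2n)\},$$

and (6) completes the proof. □

**Lemma 8** Under A1–A3 and (4), there is an integer $N\asymp\rho^{-1/d}$, depending only on $\rho$ and the constants in A1 and A3, such that

$$\sum_{k=1}^N\big|\mathsf E[Y1\{X_j\in I_k\}]\big|\geqslant\frac{\rho}{4K_0^2}\qquad(j\in\mathscr M_*).$$

**Proof** By equivalence of norms, polynomials $P$ of degree at most $r$ satisfy $\sup_I|P|\leqslant C_r|I|^{-1}\int_I|P|$ on every interval $I$. Take a positive integer $J\geqslant2rC_r$, and put $N_0=\lceil(8KK_0^2/\rho)^{1/d}\rceil$ and $N=JN_0$.

On each of $N_0$ equal intervals $I$, a Taylor polynomial $P$ approximates $f_j$ to within $KN_0^{-d}$. It changes sign inside at most $r$ of the $J$ cells of $I$. Those cells carry at most half of $\int_I|P|$. If $\varpi$ is the density of $X_j$, it follows that

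$$\sum_{I_k\subset I}\Big|\int_{I_k}P\varpi\Big|\geqslant\frac1{2K_0}\int_I|P|\geqslant\frac1{2K_0^2}\int_I|P|\varpi.$$

Summing over $I$ and replacing $P$ by $f_j$ gives the lower bound $\rho/(2K_0^2)-2KN_0^{-d}\geqslant\rho/(4K_0^2)$. □

**Proof of Theorem 1** Choose a smooth function $\psi$ with compact support in $(0,1)$, such that $\psi(1-x)=-\psi(x)$ and $\sup|\psi|=1$. Put

$$\mu_F=\int|y|\,dF(y),\qquad h=\frac{\rho}{\mu_F\int|\psi|},\qquad N=\lfloor c\rho^{-1/d}\rfloor,$$

and for $\xi\in\{\pm1\}^N$ let

$$\phi_\xi(x)=h\sum_{k=1}^N\xi_k\psi(Nx-k+1).$$

For large $n$ we have $h\leqslant1/2$. Choose $j$ with $\mathsf P_0\{j\in\widehat{\mathscr M}\}\leqslant\mathsf E_0|\widehat{\mathscr M}|/p$. Let $\mathsf P_\xi$ be the model in which one observation has density $1+\operatorname{sgn}(y)\phi_\xi(x_j)$ relative to $\mathsf P_0$.

Since $F$ is symmetric and $\int\phi_\xi=0$, the covariates remain independent and uniform, and $Y$ still has law $F$. Also $\mathsf E_\xi(Y\mid\boldsymbol x)=\mu_F\phi_\xi(X_j)$. Thus the model is additive, $\mathscr M_*=\{j\}$ and $\mathsf E|f_j(X_j)|=\rho$. The Hölder constant of $f_j$ is at most $ChN^d$, so A1 holds if $c$ is small.

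Reflect $X_{ij}$ about the midpoint of its cell $I_{k(i)}$. Let $X_i^\circ$ be whichever of the two points lies in the left half. Set $\omega_i=1$ if $X_{ij}=X_i^\circ$, and $\omega_i=-1$ otherwise. Let $\mathscr G$ be generated by the $X_i^\circ$, the responses, the other columns and the auxiliary randomness.

Under $\mathsf P_0$, the vector $\omega$ is uniform and independent of $\mathscr G$. The density of the sample under $\mathsf P_\xi$ is

$$\prod_i(1+\omega_i\xi_{k(i)}\delta_i),\qquad \delta_i=h\operatorname{sgn}(Y_i)\,\psi(NX_i^\circ-k(i)+1).$$

Let $\bar{\mathsf P}$ be the average of these sample laws over $\xi$. Then $\bar{\mathsf P}$ and $\mathsf P_0$ agree on $\mathscr G$. Given $\mathscr G$, the laws of $\omega$ are $Q_1$ and $Q_0$, respectively. For an $(M,\nu)$-rule, the event $\{j\in\widehat{\mathscr M}\}$ is conditionally a set of the kind in Lemma 7(a).

By (4), $N\leqslant Cn^{1/(2d)}$. Hence every cell contains at most $2n/N$ observations, outside a $\mathscr G$-measurable event of probability at most $Ne^{-n/(3N)}\leqslant1/(2n)$. We may then take $\zeta=2nh^2/N\leqslant C\eta$.

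Write $\pi_0=\mathsf P_0\{j\in\widehat{\mathscr M}\}$. Integrating the two parts of Lemma 7, with Jensen's inequality for the second, gives

$$\bar{\mathsf P}\{j\in\widehat{\mathscr M}\}\leqslant\frac1n+e^{C\{1+(\eta+\rho)D\}}\pi_0,\tag{10}$$

$$\bar{\mathsf P}\{j\in\widehat{\mathscr M}\}\leqslant\frac1n+e^{C\Lambda(\infty)}\pi_0^{1/2}.\tag{11}$$

Inequality (11) holds for every rule. If $\rho\leqslant\eta$, the better of (10) and (11) gives the asserted bound. If $\rho>\eta$, then

$$\Lambda(\infty)\leqslant\rho^{-1/d}\eta^2\leqslant\rho^{2-1/d}\leqslant1,$$

and (11) suffices. Finally, some $\xi$ has $\mathsf P_\xi\{j\in\widehat{\mathscr M}\}$ no larger than the average. □

**Proof of Theorem 2** Put $H=n^{\epsilon(1-1/(2d))/8}$. From (2), (4) and $\Lambda\geqslant C\ln n$, we have for large $n$

$$\begin{gathered}N\geqslant n^c,\qquad N/n\leqslant\rho^2N\leqslant CH^{-16},\qquad N^{-1/2}=o(\eta),\\ 1\leqslant t\leqslant\sqrt N,\qquad \eta t^2\asymp\Lambda,\qquad \gamma\leqslant2\eta N\leqslant Cn\rho^2.\end{gathered}\tag{12}$$

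Also $M'\leqslant M^{3/4}\sqrt{\ln M}+1\leqslant M$, so (3) is an $(M,1)$-rule, and $M'\leqslant ne^{t^2/2}$.

Write $\tilde Y=Y1\{|Y|\leqslant H\}$. By A4, $\mathsf EY^4\leqslant C$ and $\mathsf E[(|Y|+Y^2)1\{|Y|>H\}]\leqslant n^{-3}$. Let $\Omega$ be the event

$$\max_i|Y_i|\leqslant H,\qquad \sum_iY_i^2\leqslant n(1+N^{-1/2}).$$

Condition A4 and Hoeffding's inequality for $\sum_i\tilde Y_i^2$ give $\mathsf P(\Omega^c)\leqslant e^{-n^c}$. This event is common to all columns.

*Step 1: null variables.* The Paley–Zygmund inequality gives $\mathsf P\{|Y|\geqslant1/2\}\geqslant2c_2$ for some $c_2>0$. Put $\delta=c_2/(2K_0)$. Call a step function $g$ regular if $\sup|g|\leqslant\sqrt N$ and $|g|<\delta$ on at most $2\delta N$ cells.

A Gaussian step function fails to be regular with probability at most $2Ne^{-N/2}+e^{-2\delta^2N}$. If $c_0\leqslant\delta^2$, all the $g_m$ are therefore regular outside an event of probability $e^{-n^c}$.

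Fix a regular $g$ and $j\in\mathscr N$, and put $Z_i=g(X_{ij})Y_i$. By A3, $\mathsf P\{|Z_i|\geqslant\delta/2\}\geqslant c_2$. Hence $\sum_iZ_i^2\geqslant cn$ outside an event of probability $e^{-cn}$. Suppose that this inequality and $\Omega$ hold, and define

$$\varphi(\lambda)=\sum_i\ln(1+\lambda Z_i),\qquad \lambda_0=\frac1{2H\sqrt N}.$$

On $[-\lambda_0,\lambda_0]$ we have $-\varphi''\geqslant cn$ and $|\varphi'|\leqslant n/\lambda_0$.

If $\ell(Z_1,\ldots,Z_n)\geqslant\gamma$, then $\varphi$ reaches $\gamma/2$ on this interval. Indeed, otherwise $\varphi$ is positive somewhere outside it, and concavity gives $\varphi(\pm\lambda_0)\geqslant0$ for one choice of sign. Strong concavity and (12) then give $\varphi(\pm\lambda_0/2)\geqslant cn\lambda_0^2>\gamma/2$, a contradiction.

It follows that $\varphi(\lambda)\geqslant\gamma/2-1$ at one of the $2n+1$ points $\lambda=l\lambda_0/n$, $|l|\leqslant n$. At each such point the factors $1+\lambda g(X_{ij})\tilde Y_i$ are positive. Since $f_j=0$,

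$$\mathsf E\prod_i\{1+\lambda g(X_{ij})\tilde Y_i\}\leqslant(1+n^{-3})^n\leqslant e.$$

Given regular $g_1,\ldots,g_{M'}$, Markov's inequality now yields

$$\begin{aligned}\mathsf P\{j\in\widehat{\mathscr M}_\gamma,\ \Omega\}&\leqslant M'\{(2n+1)e^{2-\gamma/2}+e^{-cn}\}\\&\leqslant Cn^2e^{-c_1\eta t^2/2}\leqslant e^{-2c\Lambda}.\end{aligned}$$

The last step holds when the constant in $\Lambda\geqslant C\ln n$ is chosen large enough, after $c_0$ and $c_1$. By Markov's inequality again, $|\widehat{\mathscr M}_\gamma\cap\mathscr N|\leqslant pe^{-c\Lambda}$ outside an event of probability $e^{-c\Lambda}+e^{-n^c}$.

*Step 2: the cell sums of an active variable.* Fix $j\in\mathscr M_*$ and define

$$S_k=\sum_i\tilde Y_i1\{X_{ij}\in I_k\},\qquad V_k=\sum_i\tilde Y_i^21\{X_{ij}\in I_k\},$$

$$\mu_k=\mathsf ES_k,\qquad \sigma_k^2=\mathsf EV_k,\qquad v_k=2\sigma_k^2+n/N,\qquad w_k=n+12t^2v_k.$$

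The Cauchy–Schwarz inequality gives $\sigma_k^4\leqslant n^2(K_0/N)\,\mathsf E[Y^41\{X_j\in I_k\}]$. Therefore

$$\sum_kv_k\leqslant3n,\qquad \sum_kv_k^2\leqslant Cn^2/N.\tag{13}$$

By Bernstein's inequality, $V_k\leqslant v_k$ for all $k$ outside an event of probability $Ne^{-cn/(NH^2)}\leqslant e^{-n^c}$.

Write $\Gamma=\sum_kS_k^2/w_k=\Gamma_0+2\Gamma_1+\Gamma_2$, where

$$\Gamma_0=\sum_k\frac{\mu_k^2}{w_k},\qquad \Gamma_1=\sum_k\frac{\mu_k(S_k-\mu_k)}{w_k},\qquad \Gamma_2=\sum_k\frac{(S_k-\mu_k)^2}{w_k}.$$

Since $\sum_kw_k\leqslant37nN$, Lemma 8 gives

$$\Gamma_0\geqslant\frac{(\sum_k|\mu_k|)^2}{\sum_kw_k}\geqslant8c_1\eta.$$

This fixes $c_1$, independently of $c_0$.

The variable $\Gamma_1$ is a sum of $n$ independent centred terms, each bounded by $2H(\Gamma_0/n)^{1/2}$. Its variance is at most $\sum_k\mu_k^2\sigma_k^2/w_k^2\leqslant\Gamma_0/t^2$. Bernstein's inequality and (12) give

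$$\mathsf P\{\Gamma_1<-\Gamma_0/4\}\leqslant\exp\big[-c\min\{t^2\Gamma_0,\ (n\Gamma_0)^{1/2}/H\}\big]\leqslant e^{-c\Lambda}+e^{-n^c}.$$

For $\Gamma_2$, first let the sample size be Poisson with mean $n$. The $S_k$ are then independent, with means $\mu_k$, variances $\sigma_k^2$ and central fourth moments $3\sigma_k^4+n\mathsf E[\tilde Y^41\{X_j\in I_k\}]$. By (13), for small $c_0$,

$$\mathsf E\Gamma_2\geqslant\sum_k\frac{\sigma_k^2}{n}-\frac{12t^2}{n^2}\sum_k\sigma_k^2v_k\geqslant1-n^{-3}-\frac{Ct^2}{N}\geqslant1-c_1\eta.$$

The second moments of the summands of $\Gamma_2$ add up to at most $C/N$. Independent nonnegative variables $A_k$ satisfy

$$\mathsf P\Big\{\sum_k(A_k-\mathsf EA_k)\leqslant-x\Big\}\leqslant\exp\Big(-\frac{x^2}{2\sum_k\mathsf EA_k^2}\Big)\qquad(x>0);$$

see [20]. Hence $\Gamma_2<1-2c_1\eta$ has probability at most $e^{-cN\eta^2}$ in the Poisson model. The Poisson size equals $n$ with probability at least $1/(e\sqrt n)$. For the original sample, the probability is thus at most $e\sqrt n\,e^{-cN\eta^2}\leqslant e^{-c\Lambda}$.

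We have shown that, outside an event of probability $e^{-c\Lambda}+e^{-n^c}$,

$$V_k\leqslant v_k\quad(k\leqslant N),\qquad \Gamma\geqslant1+2c_1\eta.\tag{14}$$

*Step 3: one random function detects the signal.* Fix data satisfying $\Omega$ and (14). Let $u$ be the unit vector in the direction of $(S_k/w_k)_{k\leqslant N}$, and put $\bar v=\sum_ku_k^2v_k$. Then $\langle u,S\rangle>0$ and

$$\langle u,S\rangle^2=\Gamma\sum_ku_k^2w_k=\Gamma\,(n+12t^2\bar v).\tag{15}$$

Write the cell values of a Gaussian step function $g$ as $z_0u+z$, where $z_0\sim\mathrm N(0,1)$ and $z\sim\mathrm N(0,I-uu^{\mathsf T})$ are independent. The variable $\sum_kz_k^2V_k$ has mean at most $\sum_kV_k$ and variance at most $2\sum_kV_k^2$. The centred variable $\sum_ku_kz_kV_k$ has variance at most $\bar v\max_kv_k$.

By (13) and the inequalities of Markov and Chebyshev, the following bounds hold together with probability at least $1/2$:

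$$\begin{gathered}\|z\|\leqslant C\sqrt N,\qquad \sum_kz_k^2V_k\leqslant n+\frac{Cn}{\sqrt N},\\ \Big(\sum_ku_kz_kV_k\Big)^2\leqslant\frac{Cn\bar v}{\sqrt N},\qquad \sum_k|z_k|^3V_k\leqslant Cn.\end{gathered}$$

They are invariant under $z\mapsto-z$. Thus, with probability at least $1/4$, they hold and $\langle z,S\rangle\geqslant0$. Independently, $t\leqslant z_0\leqslant2t$ with probability at least $ct^{-1}e^{-t^2/2}$.

On these events, $Z_i=g(X_{ij})Y_i$ satisfies $\max_i|Z_i|\leqslant CH\sqrt N$ and

$$\begin{gathered}\sum_iZ_i\geqslant t\langle u,S\rangle,\qquad \sum_iZ_i^2\leqslant n+8t^2\bar v+\frac{Cn}{\sqrt N},\\ \sum_i|Z_i|^3\leqslant CH(t^3\bar v+n).\end{gathered}$$

Let $0\leqslant\lambda\leqslant(\gamma/n)^{1/2}$. By (12), $\lambda H\sqrt N\to0$. For large $n$ we therefore have $|\lambda Z_i|\leqslant1/2$ and

$$2\lambda\sum_i|Z_i|^3\leqslant4t^2\bar v+n/\sqrt N.$$

Using $\ln(1+x)\geqslant x-x^2/2-|x|^3$ for $|x|\leqslant1/2$, we obtain

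$$\ell(Z_1,\ldots,Z_n)\geqslant2\lambda t\langle u,S\rangle-\lambda^2\bar w,\qquad \bar w=(1+CN^{-1/2})(n+12t^2\bar v).$$

Since $N^{-1/2}=o(\min\{1,\eta\})$, relations (14) and (15) imply $t^2\langle u,S\rangle^2\geqslant\gamma\bar w$. The choice $\lambda=(\gamma/\bar w)^{1/2}$ is admissible and gives $\ell\geqslant\gamma$.

Each $g_m$ thus selects $j$ with conditional probability at least $ct^{-1}e^{-t^2/2}$. By (2), all $M'$ of them fail with probability at most $\exp(-cn^{\epsilon/4})$. A union bound over $\mathscr M_*$, together with Step 1, proves the theorem after $c$ is decreased. □

**Proof of Corollary 3** Take $\epsilon=\epsilon_0/5$. Every fixed positive multiple of $\rho_*$ satisfies (4) for large $n$. Each term of $\Lambda(\ln M)$ is a power of $\rho$ with exponent at least two, and it equals $\ln p$ when $\rho$ is the corresponding term of (5). For $\rho=a\rho_*$, this gives

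$$\Lambda(\ln M)\leqslant9a^2\ln p\quad(a\leqslant1/3),\qquad \Lambda(\ln M)\geqslant a^2\ln p\quad(a\geqslant1).$$

The classes $\mathscr P(\rho)$ decrease with $\rho$, so it suffices to treat these values.

For (i), note that $D\leqslant(1+\nu/\epsilon_0)\ln M$ and $(n/p)^{1/2}\leqslant p^{-1/4}$. For small $a$, the bound of Theorem 1 is at most $n^{-1}+Cp^{-1/8}$. The model it provides belongs to $\mathscr P(\rho)$.

For (ii), take $a$ so large that Theorem 2 applies and $c\Lambda\geqslant2\ln p$. Then $pe^{-c\Lambda}<1$, and the failure probability tends to zero because $s\leqslant n$. □

**Proof of Proposition 4** Mark a column whenever it is recruited. In a permutation round, also mark the $q'$ columns with the largest permuted scores. The marked set contains $\mathscr R$ and has at most $|\mathscr R|+Tq$ elements.

Fix $j$, and run the scheme with column $j$ withheld, using the same permutations. Until $j$ is first marked, it changes neither the recruited sets nor the permutation thresholds, so the two runs coincide. Hence $j$ is marked exactly when, in some round of the withheld run, $\ell_j^*$ or $\ell_j^Q$ passes a cutoff determined by the other columns. The residuals of the withheld run do not depend on column $j$. The marked set is therefore a $(2TM,1)$-rule, and Theorem 1 applies to it. □
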